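\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ux}{\underline x}
\newcommand{\ox}{\overline x}
\begin{document}

\title{Exact Limits of Monotone Bound Refinement\\
for Single Queues and Tandem Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan et al.\ turn a state-conditioned workload bound for one queue into a
decreasing hierarchy of valid bounds. They prove convergence under an
integrability condition and leave tandem networks open. We determine the
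exact limit of this hierarchy for stable stationary queues with a predictive
state and for two classes of networks: max-plus linear networks with negative
drift, including fluid tandems, and store-and-forward tandems with independent
Markov channels. For a bound with a statewise vanishing tail profile $f$, the
limit is $Q+\kappa(1-Q)$, where $Q$ is the stationary tail and
$\kappa=\limsup_m f(m,Z_{-m})$ along the backward state path. Convergence to
$Q$ therefore holds if and only if $f(m,Z_{-m})\to0$ almost surely. This
criterion certifies convergence for a Pareto on--off queue in which the earlier
condition fails for every valid bound and every predictive state. The
hierarchy transfers exactly to end-to-end packet delay, under a conditional
independence hypothesis in the fluid case. When the predictive state is
finite, the input has a finite mean, and the channels obey a uniform law of
large numbers, we also construct a starting supersolution in finitely many
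steps. Its error at depth $n$ is geometrically small for light-tailed input
and $O(n^{1-\alpha})$ for power tails of index $\alpha>1$.
\end{abstract}

\section{Introduction}

Provisioning for a statistical quality-of-service target requires upper bounds
on workload tails and on the delay violation probability (DVP). Such bounds
come from moment generating functions~\cite{chang}, integral inequalities and
martingales~\cite{kingman,poloczek}, and heavy-tailed
envelopes~\cite{liebeherr}. Each method searches within a fixed family, so a
gap to the true tail usually remains. Overshoot series close this gap for
several light-tailed single queues~\cite{ultrasharp}.

Fan et al.~\cite{fan} recently gave a general procedure for one queue with a
predictive state $Z_k$ of stationary law $\pi$. The conditional workload tail
$Q$ is a fixed point of a positive affine operator $\cT$. They raise a valid
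bound $F$ to the least $U_0\geq F$ with $\cT U_0\leq U_0$ and set
$U_n=\cT^nU_0$. Suppose that the net input is ergodic and integrable with
negative mean, and that $F(x,z)$ decreases to zero in $x$. Their main result
\cite[Prop.~3 and Cor.~2]{fan} is that $U_0$ vanishes at infinity and
$U_n\downarrow Q$, provided that
\begin{equation}
 \sum_{m\geq0}\pi\{z:F(m,z)>\varepsilon\}<\infty
 \label{eq:old}
\end{equation}
for a sequence of levels $\varepsilon\downarrow0$. They also prove convergence
from any valid supersolution that decays uniformly in the state.

Three questions remain. First, \cite{fan} does not determine the limit when
\eqref{eq:old} fails. Second, it gives no convergence rate. Third, its
conclusion asks for an extension to fluid and store-and-forward tandems, with
a tractable state, a convergence proof, and an exact transfer to end-to-end
delay. The closest tandem result we know is due to Ciucu and
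Mehri~\cite{ciucumehri}. Their main model has mutually independent i.i.d.\
interarrival and service times. They characterize a joint distribution by an
integral equation and derive polynomial-exponential bounds for light tails.
That model does not cover a packet that keeps its length while crossing links
that fade in time.

We answer these questions for two models. Model~A is a max-plus linear network
with negative drift. It contains the queue of~\cite{fan} and fluid tandems
with dependent servers. Model~B is a stable store-and-forward tandem whose
Markov channels are independent of the source and of each other, apart from a
possible common slot clock. For Model~B we read each channel at its own
deadline. The operator then needs only the source state and one deadline and
one channel state per hop. No list of queued packets is required.

Theorem~\ref{thm:limit} shows that, for an input with tail profile $f$,
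\[
 U_n\downarrow Q+\kappa(1-Q),\qquad
 \kappa=\limsup_{m\to\infty}f(m,Z_{-m}).
\]
For the queue of~\cite{fan}, $f=F$. In Model~B the profile must be uniform
over channel states, but not over source states. Condition \eqref{eq:old} says
that $f(m,Z_{-m})\to0$ completely, whereas the necessary and sufficient
condition is almost-sure convergence. The difference matters for Pareto
on--off traffic with infinite variance. There \eqref{eq:old} fails for every
valid bound and every predictive state, while the new criterion holds for a
natural bound. We also show that the clipped iteration of~\cite{fan} converges
whatever the value of $\kappa$. Under finite-state, first-moment, and channel
uniformity assumptions, Theorem~\ref{thm:rate} constructs a supersolution in
finitely many steps and bounds the refinement error at every depth.

Several tools are classical. The stationary workload is that of
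Loynes~\cite{loynes}. Propagating thresholds backward is a form of Siegmund
duality~\cite{siegmund,bs}. For Model~A it is max-plus
residuation~\cite{bcoq}, and for Model~B it resembles the reversal of a
production line~\cite{muth}. Identity \eqref{eq:limsup} belongs to optimal
stopping theory~\cite{shiryaev}, and Lemma~\ref{lem:scale} rests on Tanny's
zero--infinity law~\cite{tanny,obrien}. The rate proof adapts subgeometric
drift arguments~\cite{douc} and integrated-tail Lyapunov
functions~\cite{blanchet}. Heavy-tailed convergence rates for M/G/1 appear
in~\cite{at}, and stationary tail asymptotics for tandems in~\cite{bf}. We
prove the forms of these tools that we need.

Section~\ref{sec:model} defines the models. Section~\ref{sec:refine} finds the
limit and rate of refinement, and Section~\ref{sec:palm} transfers them to
packet delay. Section~\ref{sec:examples} treats specific queues, and
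Section~\ref{sec:conclusion} concludes. The appendices contain the
model-specific estimates.

\section{System Model and Problem Formulation}
\label{sec:model}

For $x\in\mathbb R^d$ write $\ux=\min_jx^j$ and $\ox=\max_jx^j$. Vector
inequalities are componentwise, and $\one$ is the all-one vector.

Both models are driven by a stationary sequence
$(Z_k,\omega_k)_{k\in\mathbb Z}$ of states and marks in standard Borel spaces.
As in~\cite{fan}, the state $Z_k\in\mathsf Z$ is \emph{predictive}: the law of
$(\omega_k,Z_{k+1})$ given $Z_k$ and $(Z_l,\omega_l)_{l<k}$ depends only on
$Z_k$. Past and future are then conditionally independent given $Z_k$. Hence
$(\omega_{-m},Z_{-m})_{m\geq1}$ is generated by a homogeneous reverse kernel
that depends only on the last revealed state. Let $\PP_z$ be its law from
$Z_0=z$.

Countably many almost-sure properties of this backward sequence hold
$\PP_z$-almost surely (a.s.) for all $z$ in one set $\mathsf Z_*$ of full
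$\pi$-measure. We choose $\mathsf Z_*$ so that the backward sequence a.s.\
never leaves it. Statewise assertions refer to $\mathsf Z_*$, which may depend
on the input bound but not on thresholds or channel states.

\subsection{Block-Based Max-Plus Networks}

In \emph{Model A}, the mark $\omega_k=(Y_k,R_k)$ consists of
$R_k\in[0,\infty)^d$ and a matrix with entries
$-\infty\leq Y_k^{ij}\leq R_k^i$. The workload vector obeys
\begin{equation}
 W_{k+1}^i=\max\Big\{R_k^i,\ \max_j\,(Y_k^{ij}+W_k^j)\Big\}.
 \label{eq:maxplus}
\end{equation}
Let $\otimes$ be the max-plus matrix product, let
$\Pi_m=Y_{-1}\otimes\cdots\otimes Y_{-m}$ with $\Pi_0$ the identity, and let
$\Gamma_m$ be the largest entry of $\Pi_m$. We assume
\begin{equation}
 W_0:=\sup_{m\geq1}\Pi_{m-1}\otimes R_{-m}<\infty\ \text{ a.s.},\qquad
 \limsup_{m\to\infty}\frac{\Gamma_m}{m}<0\ \text{ a.s.},\qquad
 \max_j\EE|Y_0^{jj}|<\infty.
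 \label{eq:A}
\end{equation}
For $d=1$, these assumptions follow from those of~\cite{fan}.

A \emph{fluid tandem} has right-continuous cumulative input $A_0$ and $d$
first-in--first-out (FIFO) hops with continuous cumulative service
$S_j(s,t)$. The cumulative output of hop $j$ satisfies, for $s\leq t$,
\begin{equation}
 A_j(t)=\min\Big\{A_j(s)+S_j(s,t),\
 \inf_{s\leq u\leq t}[A_{j-1}(u)+S_j(u,t)]\Big\}.
 \label{eq:fluid}
\end{equation}
For blocks of length $H$, Appendix~\ref{app:fluid} shows that
$W_k^j=A_0(kH)-A_j(kH)$ obeys \eqref{eq:maxplus}. It also verifies
\eqref{eq:A} when the block increments are ergodic and integrable and every
mean service rate exceeds the mean input rate. The input and the servers may
be mutually dependent.

\subsection{Store-and-Forward Tandems with Fading}

In \emph{Model B}, packet $k$ has arrival time $T_k$ and length $L_k>0$, with
$T_k\leq T_{k+1}$. We work under the packet-Palm law, so $T_0=0$. The marks
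$\omega_k=(T_{k+1}-T_k,L_{k+1})$ are ergodic with finite positive means
$1/\lambda$ and $\bar L$.

Hop $j$ offers service $S_j(s,t)=\int_s^tr_j(J_j(u))\,du$, where $r_j\geq0$ is
measurable. The channel process $J=(J_1,\ldots,J_d)$ is stationary and
independent of $(Z_k,\omega_k)_k$. We assume the following.
\begin{itemize}
\item For each $x\in\mathbb R^d$, given $(J_j(x^j))_j=c$, the reversed paths
$(J_j(x^j-u))_{u\geq0}$ are independent with laws $\PP^j_{c^j}$. For each $j$,
these are the laws of a homogeneous right-continuous strong Markov process on
a Polish space $\mathsf C_j$.
\item Under every $\PP^j_{c^j}$, the service $\check S_j(u)$ in the first $u$
units of reversed time is finite, and
$\check S_j(u)/u\to\bar r_j\in(0,\infty)$ a.s.
\item The tandem is stable: $\lambda\bar L<r_*:=\min_j\bar r_j$.
\end{itemize}

A hop starts a packet only after receiving all of it. With $E_k^0=T_k$, packet
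$k$ exits hop $j$ at
\begin{equation}
 E_k^j=\inf\{t\geq s:S_j(s,t)\geq L_k\},\qquad
 s=E_{k-1}^j\vee E_k^{j-1}.
 \label{eq:sf}
\end{equation}
Start this recursion empty, with $E_{-n}^j=-\infty$ for $j\geq1$. The vector
$(E_0^j)_{j=1}^d$ increases with $n$, and $W_0$ denotes its limit. Thus
$W_0^d$ is the stationary end-to-end packet delay.

\subsection{Problem Formulation}

A \emph{query} is a point $q=(x,z,c)$ of
$\mathsf X=[0,\infty)^d\times\mathsf Z_*\times\prod_j\mathsf C_j$. In Model~A
the coordinate $c$ and all conditioning on it are omitted. The stationary
conditional tail is
\begin{equation}
 Q(q)=\PP\big(W_0\not\leq x\mid Z_0=z,\ J_j(x^j)=c^j\text{ for all }j\big).
 \label{eq:Q}
\end{equation}
We seek an exact operator for $Q$, the limit and rate of the hierarchy it
generates from a bound $F\geq Q$, and corresponding bounds on the packet-Palm
probability $p(\delta)$ that end-to-end delay exceeds $\delta>0$.

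\section{Stationary Tail Characterization and the Limit of Bound Refinement}
\label{sec:refine}

\subsection{Exact Backward Operator}

We propagate a threshold $x_0=x$ into the past. In Model~A, set
\begin{equation}
 x_m^j=\min_i\,(x_{m-1}^i-Y_{-m}^{ij})=\min_i\,(x^i-\Pi_m^{ij}).
 \label{eq:backA}
\end{equation}
Step $m$ is a \emph{violation} if $R_{-m}\not\leq x_{m-1}$.

In Model~B, let $\beta_j(t,L)=\sup\{s\leq t:S_j(s,t)\geq L\}$, the latest
start that lets hop $j$ send $L$ by time $t$. With $t_0=x$ and
$t_m^{d+1}=\infty$, define the deadlines
\begin{equation}
 t_m^j=\beta_j\big(t_{m-1}^j\wedge t_m^{j+1},\,L_{1-m}\big),
 \qquad j=d,\ldots,1.
 \label{eq:backB}
\end{equation}
Set $x_m=t_m-T_{-m}\one$ and $c_m^j=J_j(t_m^j)$. Step $m$ is a violation if
$t_m^1<T_{1-m}$.

In both models let $\tau\geq1$ be the first violation, with $\tau=\infty$ if
there is none. The vectors $x_m$ are defined for all $m$, and $x_m\geq0$ for
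$m<\tau$. Put $q_m=(x_m,Z_{-m},c_m)$ for $m<\tau$ and $q_m=\dagger$ otherwise.
Under $\PP_q$, the backward source has law $\PP_z$ and the reversed channels
run independently from the states $c^j$ at the times $x^j$.

Extend each measurable $g:\mathsf X\to[0,1]$ by $g(\dagger)=1$, and define
\begin{equation}
 \cT g(q)=\EE_q\,g(q_1)=a(q)+\cK g(q),\qquad
 a(q)=\PP_q(\tau=1),\quad \cK g(q)=\EE_q[g(q_1);\tau>1].
 \label{eq:T}
\end{equation}
For Model~A with $d=1$, this is the operator of~\cite{fan}.

\begin{proposition}[Exact Query Chain]
\label{prop:chain}
In both models, $(q_m)$ is a homogeneous Markov chain, and
$\PP_q(\tau<\infty)$ is a version of \eqref{eq:Q}. With this version, used
from now on, $\cT Q=Q$ and $\cT^n0\uparrow Q$.
\end{proposition}

\begin{proof}
In Model~A, the reverse kernel gives the Markov property. By
\eqref{eq:backA}, $\Pi_{m-1}\otimes R_{-m}\leq x$ holds exactly when
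$R_{-m}\leq x_{m-1}$. Hence $\{W_0\leq x\}=\{\tau=\infty\}$.

In Model~B, continuity of the service gives
\[
 E_k^j\leq t\iff E_{k-1}^j\vee E_k^{j-1}\leq\beta_j(t,L_k).
\]
Applying this for $j=d,\ldots,1$ yields
\[
 E_{1-m}\leq t_{m-1}\iff T_{1-m}\leq t_m^1\ \text{ and }\ E_{-m}\leq t_m.
\]
For the network started with $E_{-n}=-\infty$, it follows that
$\{E_0\leq x\}=\{\tau>n\}$. Letting $n\to\infty$ gives
$\{W_0\leq x\}=\{\tau=\infty\}$.

For the Markov property, put $u_j=x^j-t_1^j$. The time $x^j\wedge t_1^{j+1}$
depends only on $L_0$ and channels $i>j$. Given the source and all other
channels, $u_j$ is therefore a finite stopping time of reversed channel $j$.
The other times $u_i$ depend on that channel only through $u_j$. Apply the
strong Markov property to one channel at a time. Given the source and the $d$
stopped paths, the remaining paths are independent with laws
$\PP^j_{c_1^j}$. The stopped paths involve the source only through
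$\omega_{-1}$, so, given these paths and $(\omega_{-1},Z_{-1})$, the remaining
source has law $\PP_{Z_{-1}}$. After moving the time origin to $T_{-1}$, the
remaining data thus have law $\PP_{q_1}$ on $\{\tau>1\}$. Iteration proves the
Markov property.

In both models $\PP_q$ is the conditional law in \eqref{eq:Q}, which
identifies $Q$. Finally, $\cT^n0(q)=\PP_q(\tau\leq n)$, and conditioning on
the first step gives $\cT Q=Q$.
\end{proof}

\begin{lemma}[Linear Threshold Escape]
\label{lem:escape}
For every $q=(x,z,c)\in\mathsf X$,
\begin{equation}
 0<\liminf_m\frac{\ux_m}{m}\leq\limsup_m\frac{\ox_m}{m}<\infty
 \qquad\PP_q\text{-a.s.}
 \label{eq:escape}
\end{equation}
Starting from $x+t\one$ instead of $x$ has the effect, in law, of adding
$t\one$ to every $x_m$ and leaving the states unchanged. Moreover,
$Q(t\one,z,c)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The shift property follows from \eqref{eq:backA} and \eqref{eq:backB} by using
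the same source and reversed channel paths. In Model~A,
\[
 \ux-\Gamma_m\leq x_m^j\leq x^j-\sum_{l=1}^mY_{-l}^{jj}.
\]
Thus \eqref{eq:A} and Birkhoff's theorem give \eqref{eq:escape}, and
finiteness of $W_0$ gives the last claim. Appendix~\ref{app:path} treats
Model~B.
\end{proof}

\subsection{Analytical Bounds and Their Residual Level}

A \emph{supersolution} is a measurable $U:\mathsf X\to[0,1]$ with
$\cT U\leq U$. Every supersolution dominates $Q$, since
$U\geq\cT^nU\geq\cT^n0$. For measurable $F:\mathsf X\to[0,1]$, iterate
$g\mapsto g\vee\cT g$ from $F$ and call the increasing limit $\cC(F)$.
Monotone convergence makes $\cC(F)$ a supersolution. By induction, every
supersolution above $F$ dominates each iterate. Thus $\cC(F)$ is the least
supersolution above $F$, as in \cite[Prop.~1]{fan}. The hierarchy
$U_n=\cT^n\cC(F)$ satisfies
\begin{equation}
 Q\leq U_{n+1}\leq U_n,\qquad U_n-Q=\cK^n(U_0-Q).
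 \label{eq:hier}
\end{equation}
Convex combinations of its levels are again supersolutions, because $\cT$ is
affine.

\begin{definition}[Analytical Bound and Tail Profile]
An \emph{analytical bound with profile $f$} is a measurable $F$ with
$Q\leq F\leq1$ such that, for some constant $b\geq1$,
\begin{equation}
 f\big(b(1+\ox),z\big)\leq F(x,z,c)\leq f(\ux,z).
 \label{eq:profile}
\end{equation}
Here $f:[0,\infty)\times\mathsf Z\to[0,1]$ is measurable, and
$f(t,z)\downarrow0$ as $t\uparrow\infty$ for each $z$. We set $f(t,z)=1$ for
$t<0$.
\end{definition}

If $F$ is nonincreasing in $x$, does not depend on $c$, and vanishes at
infinity along the diagonal, then $f(t,z)=F(t\one,z)$ is a profile. In
particular, every analytical bound of~\cite{fan} is its own profile.

\begin{lemma}[Scale Invariance of the Residual Level]
\label{lem:scale}
There is a measurable $\kappa:\mathsf Z\to[0,1]$ such that, a.s.,
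\begin{equation}
 \limsup_{m\to\infty}f(\gamma m,Z_{-m})=\kappa(Z_0)=\kappa(Z_{-1})=\cdots
 \qquad\text{for all }\gamma>0.
 \label{eq:kappa}
\end{equation}
If $(Z_k)$ is ergodic, then $\kappa$ is $\pi$-a.s.\ constant.
\end{lemma}

\begin{proof}
For rational $\varepsilon>0$, let
$\ell_m^\varepsilon=\min\{n\in\mathbb N_0:f(n,Z_{-m})\leq\varepsilon\}$. This
is a finite stationary sequence. We first prove Tanny's dichotomy without
assuming ergodicity: a.s.,
\begin{equation}
 \ell_m^\varepsilon=O(m)\quad\Longrightarrow\quad\ell_m^\varepsilon=o(m).
 \label{eq:tanny}
\end{equation}
For an integer $M$, consider the stationary events
\[
 \Omega_m=\{\ell_{m+k}^\varepsilon\leq M(1+k)\text{ for all }k\geq0\}.
\]
The conditional probability of $\Omega_0$ given the invariant $\sigma$-field
is a.s.\ positive on $\Omega_0$. By Birkhoff's theorem, the indices
$m_1<m_2<\cdots$ at which $\Omega_m$ occurs then have positive density, so
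$m_{i+1}/m_i\to1$. For $m_i\leq m<m_{i+1}$ we obtain
$\ell_m^\varepsilon\leq M(m_{i+1}-m_i)=o(m)$. Taking the union of $\Omega_0$
over $M$ proves \eqref{eq:tanny}.

Let $\kappa_\gamma$ be the left side of \eqref{eq:kappa}. If
$\kappa_\gamma<\varepsilon$, then $\ell_m^\varepsilon\leq\gamma m+1$
eventually, so $\ell_m^\varepsilon=o(m)$. In turn, $\ell_m^\varepsilon=o(m)$
implies $\kappa_{\gamma'}\leq\varepsilon$ for every $\gamma'>0$. All
$\kappa_\gamma$ therefore equal the shift-invariant variable
\[
 \kappa^*=\inf\{\varepsilon\in\mathbb Q_{>0}:\ell_m^\varepsilon=o(m)\}.
\]
Put $\kappa(z)=\EE_z\kappa^*$. The Markov property and martingale convergence
give $\kappa(Z_{-m})\to\kappa^*$ in $L^1$. By stationarity,
$\EE|\kappa(Z_{-m})-\kappa^*|$ does not depend on $m$, so it is zero. Under
ergodicity the invariant variable $\kappa^*$ is constant.
\end{proof}

\subsection{Exact Limit of Monotone Refinement}

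\begin{theorem}[Exact Limit and Convergence Criterion]
\label{thm:limit}
In Model~A or Model~B, let $F$ be an analytical bound with profile $f$, and
let $U_n=\cT^n\cC(F)$. For every $q=(x,z,c)\in\mathsf X$,
\begin{equation}
 U_n(q)\downarrow Q(q)+\kappa(z)\big(1-Q(q)\big),\qquad
 \lim_{t\to\infty}U_0(t\one,z,c)=\kappa(z).
 \label{eq:main}
\end{equation}
Consequently, the following are equivalent:
\begin{enumerate}
\item[(i)] $U_n\downarrow Q$ on $\mathsf X$;
\item[(ii)] $U_0(t\one,z,c)\to0$ for all $z\in\mathsf Z_*$ and all $c$;
\item[(iii)] $f(m,Z_{-m})\to0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that every measurable $F:\mathsf X\to[0,1]$ satisfies
\begin{equation}
 \lim_n\cT^n\cC(F)(q)=\EE_q\Big[\limsup_mF(q_m)\Big].
 \label{eq:limsup}
\end{equation}
The function $F^*(q)=\EE_q\sup_{m\geq0}F(q_m)$ dominates $F$, and
$\cT^nF^*(q)=\EE_q\sup_{m\geq n}F(q_m)$. It is therefore a supersolution, so
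$U_0\leq F^*$. Letting $n\to\infty$ gives the upper bound in
\eqref{eq:limsup}. Conversely, $U_0(q_m)$ is a bounded supermartingale. It
converges a.s.\ and in $L^1$, and its limit is at least $\limsup_mF(q_m)$.
Since $U_n(q)=\EE_qU_0(q_n)$, the lower bound follows.

On $\{\tau<\infty\}$, the limit superior in \eqref{eq:limsup} is one. On
$\{\tau=\infty\}$, \eqref{eq:escape} and \eqref{eq:profile} give random
$0<\gamma<\gamma'<\infty$ such that
\[
 f(\gamma'm,Z_{-m})\leq F(q_m)\leq f(\gamma m,Z_{-m})
\]
for all large $m$. Lemma~\ref{lem:scale} holds simultaneously for all scales,
so the limit superior is $\kappa(z)$. This proves the first part of
\eqref{eq:main}, and hence $U_0\geq\kappa$.

The inequality $U_0\leq F^*$ and the shift property give
\[
 U_0(t\one,z,c)\leq Q(t\one,z,c)
 +\EE_{(0,z,c)}\sup_{m\geq0}f(t+\ux_m,Z_{-m}),
\]
where the thresholds continue past any violation. The first term tends to
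zero. For fixed $n$, the terms of the supremum with $m<n$ vanish as
$t\to\infty$. The others are at most $\sup_{m\geq n}f(\ux_m,Z_{-m})$, which
decreases to $\kappa(z)$ as $n\to\infty$. Bounded convergence proves the
second part of \eqref{eq:main}.

Both (ii) and (iii) now say that $\kappa=0$. So does (i), because
$Q(t\one,z,c)<1$ for large $t$.
\end{proof}

The level $\kappa$ is determined by the profile and the state process. It does
not otherwise depend on the load or the network. Condition \eqref{eq:old}
implies (iii) by the first Borel--Cantelli lemma. For independent states the
second lemma gives the converse, and Section~\ref{sec:onoff} shows that the
converse fails in general.

The implication from (iii) to (i) uses only the upper inequality in
\eqref{eq:profile}. It thus also covers the uniformly decaying supersolutions
of \cite[Cor.~2]{fan}, for which $f$ can be chosen independent of $z$.

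If (iii) fails, minimality of $\cC(F)$ shows that no supersolution above $F$
has iterates converging to $Q$. Each of the following modifications restores
convergence.

\begin{corollary}[Convergence without Level Integrability]
\label{cor:repair}
Let $F$ be any analytical bound in Model~A or Model~B.
\begin{enumerate}
\item[(a)] On $\{\kappa<1\}$, the functions
$\widehat U_n=(U_n-\kappa)/(1-\kappa)$ satisfy
$\widehat U_{n+1}=\cT\widehat U_n$ and $\widehat U_n\downarrow Q$. This set
has full measure if $f$ satisfies \eqref{eq:old} at a single level
$\varepsilon\in(0,1)$.
\item[(b)] The clipped iterates $F_0=F$, $F_{n+1}=F_n\wedge\cT F_n$ decrease
to $Q$.
\item[(c)] For every finite $M$, the supersolution
$\cC(F\one_{\{\ux\leq M\}})$ dominates $F$ on $\{\ux\leq M\}$, and its
iterates under $\cT$ decrease to $Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), $\kappa$ is constant along the chain and the affine map
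$v\mapsto(v-\kappa)/(1-\kappa)$ fixes one. It therefore commutes with $\cT$,
and \eqref{eq:main} gives the limit. A summable level $\varepsilon$ gives
$\kappa\leq\varepsilon$ by Borel--Cantelli.

For (b), induction gives $Q\leq F_n\leq\cT^nF$. By stationarity,
$f(\sqrt n,Z_{-n})\to0$ in probability, hence a.s.\ along a deterministic
subsequence. Along it, \eqref{eq:escape} gives
$F(q_n)\to\one_{\{\tau<\infty\}}$ $\PP_q$-a.s.\ for every $q$, so
$\cT^nF\to Q$. Monotonicity of $F_n$ completes the argument.

Part (c) follows from \eqref{eq:limsup} and $\ux_m\to\infty$.
\end{proof}

\subsection{Finite-Step Certification and Convergence Rates}

Let $\Theta=\max_iR_0^i$ in Model~A and $\Theta=L_0$ in Model~B. Call the
model \emph{uniform} if $\mathsf Z$ is finite, $\EE\Theta<\infty$, and, in
Model~B,
\begin{equation}
 \lim_{h\to\infty}\ \sup_{c\in\mathsf C_j}
 \PP^j_c\big(\check S_j(h)<(\bar r_j-\varepsilon)h\big)=0
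 \qquad\text{for all }j\text{ and }\varepsilon>0.
 \label{eq:uniform}
\end{equation}
Appendix~\ref{app:drift} proves the following estimate.

\begin{lemma}[Uniform Multistep Drift]
\label{lem:drift}
A uniform model admits an integer $N$ and constants $\mu,C>0$ such that, under
every $\PP_q$, there are random variables $\xi,\xi^*$ with
\begin{gather*}
 \ux_N\geq\ux-\xi,\qquad \EE_q\xi\leq-\mu,\qquad |\xi|\leq\xi^*,\\
 \min_{k\leq N}\ux_k\geq\ux-\xi^*,\qquad
 \{\tau\leq N\}\subseteq\{\xi^*>\ux\},\\
 \PP_q(\xi^*>t)\leq C\,\PP(\Theta>t/C)+Ce^{-t/C},\qquad t\geq0.
\end{gather*}
\end{lemma}

We measure decay by a \emph{gauge} $\varphi(t)=\int_t^\infty w(v)\,dv$ of one
of two types.
\begin{itemize}
\item A \emph{light gauge} is $\varphi(t)=e^{-\theta t}$. It requires a finite
exponential moment of $\Theta$, and $\theta>0$ must lie below a
model-dependent constant fixed in the proof.
\item A \emph{heavy gauge} has $w:[0,\infty)\to(0,\infty)$ nonincreasing and
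integrable, with $w(t+1)/w(t)\to1$, $w(t/2)=O(w(t))$, and
$\PP(\Theta>t)=O(w(t))$.
\end{itemize}
If $\PP(\Theta>t)=O(t^{-\alpha})$ with $\alpha>1$, we may take
$w(t)=(1+t)^{-\alpha}$. A heavy gauge exists whenever $\EE\Theta<\infty$.
Indeed, $w(t)=\EE[(1+\Theta)^2/(1+\Theta+t)^2]$ has integral $1+\EE\Theta$ and
satisfies
\[
 w(t+1)\geq\Big(\frac{1+t}{2+t}\Big)^2w(t),\qquad
 w(t/2)\leq4w(t),\qquad \PP(\Theta>t)\leq4w(t).
\]

\begin{theorem}[Finite-Step Supersolution and Refinement Rate]
\label{thm:rate}
Let the model be uniform, let $N$ be as in Lemma~\ref{lem:drift}, and let
$\varphi$ be a gauge.
\begin{enumerate}
\item[(a)] For every sufficiently large $s$, the function
\[
 V=\frac1N\sum_{k=0}^{N-1}\cT^kG,\qquad
 G(q)=\min\Big\{1,\frac{\varphi(s+\ux)}{\varphi(2s)}\Big\},
\]
is a supersolution, and $Q\leq V\leq C_1\varphi(\ux)$ for some constant $C_1$.
\item[(b)] Let $F:\mathsf X\to[0,1]$ be measurable with
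$F\leq C_0\varphi(\ux)$; for example, $F=V$. There are $C_2,\eta>0$ such that,
for all $q$ and $n\geq0$,
\begin{equation}
 U_0(q)\leq C_2\varphi(\ux),\qquad
 0\leq U_n(q)-Q(q)\leq C_2\,\varphi(\ux+\eta n).
 \label{eq:rate}
\end{equation}
\item[(c)] For a heavy gauge and $F=\min\{1,C_0\varphi(\ux)\}$ with
$C_0\geq2C_1$, the order in $n$ is exact:
$\liminf_n(U_n(q)-Q(q))/\varphi(n)>0$ whenever $Q(q)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:drift}, there is $D\geq1$ with
\begin{equation}
 \sup_q\PP_q(\xi^*>t/2)\leq Dw(t),\qquad t\geq0.
 \label{eq:xitail}
\end{equation}
For a light gauge this holds when $\theta$ is small. For a heavy gauge,
iterating $w(t/2)=O(w(t))$ shows that $w(t/(2C))=O(w(t))$ and that $w$ is
bounded below by a multiple of a power of $1+t$. In that case enlarge $D$ so
that $w(t/2)\leq Dw(t)$, and hence $\varphi(t/2)\leq D\varphi(t)$, for all
$t\geq0$.

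Write $\varphi_s(q)=\varphi(s+\ux)$ and $t=s+\ux$. We claim that, for all
sufficiently large $s$ and all $q$,
\begin{equation}
 \cK^N\varphi_s(q)\leq\varphi(t)-\tfrac\mu2w(t)\leq\varphi_{s+\mu/2}(q).
 \label{eq:key}
\end{equation}
The second inequality holds because $w$ is nonincreasing. For a light gauge,
the first follows from $w=\theta\varphi$ and
\[
 \EE_qe^{\theta\xi}\leq1-\theta\mu
 +\theta^2\EE_q\big[(\xi^*)^2e^{\theta\xi^*}\big]\leq1-\theta\mu/2,
\]
valid uniformly in $q$ for small $\theta$. For a heavy gauge, use
$\ux_N\geq\max\{0,\ux-\xi\}$ on $\{\tau>N\}$ and split at $\xi=t/2$. This gives
\[
 \frac{\cK^N\varphi_s(q)-\varphi(t)}{w(t)}
 \leq\EE_q\rho_t(\xi)+D\varphi(s),\qquad
 \rho_t(v)=\one_{\{v\leq t/2\}}\frac{\varphi(t-v)-\varphi(t)}{w(t)}.
\]
Here $|\rho_t(v)|\leq D|v|$, and $\rho_t(v)\to v$ locally uniformly as
$t\to\infty$. By \eqref{eq:xitail}, the laws of $\xi$ are uniformly integrable
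over $q$. Hence $\limsup_t\sup_q\EE_q\rho_t(\xi)\leq-\mu$. Since $t\geq s$ and
$\varphi(s)\to0$, \eqref{eq:key} follows.

For (a), take $s\geq\mu/2$ so large that \eqref{eq:key} holds from $s$ onward
and $\varphi(2s)\leq\mu/(2D)$. If $\ux\leq s$, then $G(q)=1$. Otherwise
$\ux>t/2$, and
\[
 \cT^NG(q)=\PP_q(\tau\leq N)+\cK^NG(q)
 \leq Dw(t)+\frac{\varphi(t)-\mu w(t)/2}{\varphi(2s)}\leq G(q).
\]
Thus $\cT V-V=(\cT^NG-G)/N\leq0$. For $k<N$, Lemma~\ref{lem:drift} gives
\[
 \cT^kG(q)\leq\frac{\EE_q\,\varphi\big((\ux-\xi^*)^+\big)}{\varphi(2s)},
\]
because the integrand divided by $\varphi(2s)$ is at least one on
$\{\tau\leq k\}$. For a light gauge, the numerator is at most
$\varphi(\ux)\EE_qe^{\theta\xi^*}$. For a heavy gauge, it is at most
$\varphi(\ux/2)+D\varphi(0)w(\ux)$, and $w=O(\varphi)$ because
$\varphi(t)\geq w(t+1)$. This proves (a).

For (b), $\varphi(y)=O(\varphi(s+y))$ and $G\leq NV$ give
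$F\leq\min\{1,MV\}$ for some $M\geq1$. This majorant is a supersolution, since
$a+M\cK V\leq M\cT V\leq MV$. Hence $U_0\leq MV\leq C_2\varphi_s$ for some
$C_2$. With $k=\lfloor n/N\rfloor$, \eqref{eq:hier} and \eqref{eq:key} yield
\[
 U_n-Q\leq\cK^{kN}U_0\leq C_2\varphi_{s+k\mu/2}.
\]
Since $s\geq\mu/2$, this proves \eqref{eq:rate} with $\eta=\mu/(2N)$.

For (c), part (a) gives $F\geq Q$ everywhere and $F-Q\geq C_1\varphi(\ux)$ for
large $\ux$. Also
\[
 U_n(q)-Q(q)\geq\EE_q[(F-Q)(q_n);\tau=\infty].
\]
By \eqref{eq:escape} and $\varphi(t/2)\leq D\varphi(t)$, we have
$\ux_n\to\infty$ and $\liminf_n\varphi(\ux_n)/\varphi(n)>0$ a.s. Fatou's lemma
finishes the proof.
\end{proof}

\section{Palm Transfer to End-to-End Packet Delay}
\label{sec:palm}

\subsection{Packet-Palm Representation of End-to-End Delay}

Model~B is already sampled at packets. Its transfer functional is
\[
 \cH_\delta(g)=\EE\,g\big(\delta\one,Z_0,J(\delta)\big).
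\]

In a fluid tandem with packet input, let $\mathcal N$ be the set of packets
arriving in $(0,H]$, with $0<\EE|\mathcal N|<\infty$. A packet completes when
its last bit leaves hop $d$. For $k\in\mathcal N$ with arrival time $T_k$,
delete all packets behind $k$ in FIFO order. Let
$\widetilde Y_k,\widetilde R_k$ be the resulting quantities \eqref{eq:YR} over
$(0,T_k+\delta]$, and put $\Xi_k^j=-\widetilde Y_k^{dj}$. Since
$\widetilde Y_k^{dj}\leq\widetilde R_k^d$, we have $\Xi_k\geq0$ when
$\widetilde R_k^d=0$.

We assume \emph{boundary separation}: given $Z_0$, the vector $W_0$ is
independent of $|\mathcal N|$ and
$(\widetilde R_k^d,\Xi_k)_{k\in\mathcal N}$ jointly. This is the multihop form
of the conditional independence used in \cite[Sec.~IV]{fan}. Define
\[
 \cH_\delta(g)=\frac1{\EE|\mathcal N|}\,\EE\sum_{k\in\mathcal N}
 \Big[\one_{\{\widetilde R_k^d>0\}}
 +\one_{\{\widetilde R_k^d=0\}}\,g(\Xi_k,Z_0)\Big].
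\]

\begin{lemma}[Exact End-to-End Transfer]
\label{lem:palm}
In Model~B, and in a fluid tandem of Model~A with boundary separation,
$p(\delta)=\cH_\delta(Q)$.
\end{lemma}

\begin{proof}
In Model~B, $W_0^1\leq\cdots\leq W_0^d$. Thus
$\{W_0^d>\delta\}=\{W_0\not\leq\delta\one\}$, and averaging \eqref{eq:Q}
proves the claim.

In the fluid tandem, let $v$ be the cumulative input through packet $k$. By
induction in \eqref{eq:fluid} with $s=0$, replacing $A_0$ by $A_0\wedge v$
replaces every $A_j$ by $A_j\wedge v$. The packet is late exactly when
$A_d(T_k+\delta)<v$, that is, when the truncated network is nonempty at
$T_k+\delta$. By \eqref{eq:fluidrec}, this event is
\[
 \{\widetilde R_k^d>0\}\cup\{\widetilde R_k^d=0,\ W_0\not\leq\Xi_k\}.
\]
The Palm probability is the expected number of late packets in $\mathcal N$
divided by $\EE|\mathcal N|$. Boundary separation replaces the indicator of
$\{W_0\not\leq\Xi_k\}$ in this expectation by $Q(\Xi_k,Z_0)$.
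\end{proof}

\subsection{End-to-End Delay Hierarchies}

\begin{proposition}[Limit and Rate of the Delay Bounds]
\label{prop:delay}
In the setting of Lemma~\ref{lem:palm}, the bounds
$B_n(\delta)=\cH_\delta(U_n)$ satisfy
$p(\delta)\leq B_{n+1}(\delta)\leq B_n(\delta)$. If $F$ is an analytical bound
with constant residual level $\kappa$, then
\[
 B_n(\delta)\downarrow p(\delta)+\kappa\big(1-p(\delta)\big).
\]
In particular, condition (iii) of Theorem~\ref{thm:limit} gives
$B_n(\delta)\downarrow p(\delta)$. Under the assumptions of
Theorem~\ref{thm:rate}(b), $B_n(\delta)-p(\delta)$ is at most
$C_2\varphi(\eta n)$ for the fluid tandem and $C_2\varphi(\delta+\eta n)$ for
Model~B.
\end{proposition}

\begin{proof}
The functional $\cH_\delta$ is integration against a probability measure on
$\mathsf X\cup\{\dagger\}$. In the fluid case this uses that packet weighting
preserves $\pi$-null sets of states. Integrate \eqref{eq:hier},
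\eqref{eq:main}, and \eqref{eq:rate}, and apply Lemma~\ref{lem:palm} and
bounded convergence.
\end{proof}

\section{Queue-Model Instantiations}
\label{sec:examples}

\subsection{Pareto On--Off Traffic}
\label{sec:onoff}

Consider one queue fed by a stationary alternating renewal source. Set $Y_k=1$
in on blocks, $Y_k=-1$ in off blocks, and $R_k=Y_k^+$. An on period lasts at
least $n$ blocks with probability $n^{-\alpha}$, where $1<\alpha\leq2$. Off
periods are geometric on $\{1,2,\ldots\}$ with a larger mean, so the drift is
negative.

Let $I_k\geq0$ count the consecutive on blocks immediately before boundary
$k$. This age is a predictive state. With $Z_k=I_k$, choose a nonincreasing
$g:\mathbb R\to[0,1]$ that equals one on $(-\infty,0)$, dominates
$Q(\cdot,0)$, and vanishes at infinity.

\begin{proposition}[Strict Improvement and Possible Limits]
\label{prop:onoff}
For this queue the following hold.
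\begin{enumerate}
\item[(a)] For every predictive state, every measurable $F\geq Q$, and every
$\varepsilon\in(0,1)$, the sum in \eqref{eq:old} diverges. In particular, no
valid bound decays uniformly in the state.
\item[(b)] With $Z_k=I_k$ and any $\rho\in[0,1]$,
\[
 F_\rho(x,i)=\max\big\{g(x-i),\ \rho\,\one_{\{x\leq i^3\}}\big\}
\]
is an analytical bound with $\kappa=\rho$. Thus the input $g(x-i)$ gives
$U_n\downarrow Q$, while $\cC(F_1)\equiv1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $I^+$ count the consecutive on blocks starting with block $0$.
Let $\nu>0$ be the probability that a given block starts an on period. For
$i\geq0$ and $n\geq1$, $\PP(I_0=i,I^+\geq n)=\nu(i+n)^{-\alpha}$. Hence
\[
 \PP(I^+\geq n)\geq\nu n^{1-\alpha},\qquad
 \PP(I_0\leq m,\,I^+\geq n)\leq\nu(m+1)n^{-\alpha}.
\]
Since $W_0\geq I_0$, we have $\PP(I_0\leq m\mid Z_0)\geq1-\varepsilon$ on
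$\Omega_m=\{F(m,Z_0)\leq\varepsilon\}$. For any predictive state, $I_0$ and
$I^+$ are conditionally independent given $Z_0$. Therefore
\[
 (1-\varepsilon)\,\PP(\Omega_m,\,I^+\geq n)\leq\nu(m+1)n^{-\alpha}.
\]
Taking $n=\lceil2(m+1)/(1-\varepsilon)\rceil$ gives
$\PP(\Omega_m^c)\geq\nu n^{1-\alpha}/2$. This is not summable in $m$.

For (b), the chain from $(x,i)$ with $x\geq i$ reaches $(x-i,0)$ in $i$ steps
without violation. Thus $Q(x,i)\leq g(x-i)$, and $F_\rho$ is an analytical
bound. List the lengths of past on periods backward as $P_1,P_2,\ldots$. Apart
from the first, they are i.i.d.\ with finite mean, so
$\max_{k\leq n}P_k=o(n)$ a.s. Hence $I_{-m}=o(m)$ and $g(m-I_{-m})\to0$.

The second Borel--Cantelli lemma gives $P_k\geq\sqrt k$ infinitely often. For
$k\geq2$, period $k$ ends at a boundary $-m_k$ with $I_{-m_k}=P_k$, and
$m_k=O(k)$ by the strong law. Thus $m\leq I_{-m}^3$ infinitely often, and
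$\kappa=\rho$. Theorem~\ref{thm:limit} gives the last assertions.
\end{proof}

\subsection{Wireless Tandems with Markov-Modulated Block Fading}

At each hop, let a stationary finite irreducible Markov chain advance once per
fading block and select the law of that block's rate. Suppose that the rates
are conditionally independent given the chain and have a finite positive
stationary mean. The Nakagami channels of~\cite{fan} have this form. Let the
hops fade independently of each other and of the source.

For Model~B, the channel state consists of the modulating state, the current
rate, and the position within the block. The slot clocks have uniform phases
and may be common or independent. In reversed time each channel is a piecewise
deterministic Markov process of the same form, so it is strong Markov. After
the first partial block, its law depends on the initial state only through
finitely many modulating states and a bounded time shift. The strong law for
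finite chains therefore gives both the assumed service limit and
\eqref{eq:uniform}.

Consequently, Theorem~\ref{thm:limit} applies to every stable
store-and-forward tandem of such links with a source as in Model~B. If the
source has finitely many packet-level states and bounded packet lengths, then
$\cH_\delta(\cT^nV)$, with a light gauge, decreases geometrically to the exact
end-to-end DVP.

For a fluid tandem, align the observation blocks with a common slot clock and
take the modulating states as $Z_k$. Compound-Poisson input then satisfies
boundary separation, and $\Theta$ is at most the work arriving in one block.
With bounded packet lengths and Pareto batch sizes of index $\alpha>1$, this
work has tail $O(t^{-\alpha})$. For a stable tandem,
Proposition~\ref{prop:delay} gives a DVP error of $O(n^{1-\alpha})$ from any
input of order $\ux^{1-\alpha}$, uniformly in $\delta$. The Poisson--Pareto
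input of~\cite{fan} has this order with $d=1$ and $\alpha=3/2$. Its slowly
converging hierarchy therefore has error $O(n^{-1/2})$.

\section{Conclusion}
\label{sec:conclusion}

In both models, completion followed by refinement converges to
$Q+\kappa(1-Q)$. The residual level $\kappa$ is read from the tail profile
along the state path, and every value in $[0,1]$ occurs. Its vanishing is the
exact convergence criterion. The backward query chain carries the hierarchy to
end-to-end packet delay, and uniform models admit a finite-step starting
supersolution with error bounds at every depth.

The store-and-forward result does not cover fading that is correlated across
hops or with the source. The operator acts on functions of $d$ thresholds, and
we have not analyzed its discretization. Finally, the light-tailed estimate
uses a small exponent and does not recover the sharp decay rates obtained
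in~\cite{ciucumehri} for independent service times.

\appendices
\section{Max-Plus Form of the Fluid Tandem}
\label{app:fluid}

Put $X_j(s,t)=A_0(t)-A_0(s)-S_j(s,t)$ and $W^j=A_0-A_j$, so that $W^0=0$.
Equation \eqref{eq:fluid} becomes
\[
 W^j(t)=\max\Big\{W^j(s)+X_j(s,t),\
 \sup_{s\leq u\leq t}[W^{j-1}(u)+X_j(u,t)]\Big\}.
\]
Set $Y^{ij}=-\infty$ for $j>i$ and, for $j\leq i$,
\begin{equation}
 Y^{ij}(s,t)=\sup_{s=u_{j-1}\leq u_j\leq\cdots\leq u_i=t}\
 \sum_{l=j}^iX_l(u_{l-1},u_l),\qquad
 R^i(s,t)=\sup_{s\leq u\leq t}Y^{i1}(u,t).
 \label{eq:YR}
\end{equation}
Induction on $i$ gives
\begin{equation}
 W^i(t)=\max\Big\{R^i(s,t),\ \max_j\,[Y^{ij}(s,t)+W^j(s)]\Big\}.
 \label{eq:fluidrec}
\end{equation}
Taking intervals of length zero shows that $R^i\geq0$ and
$Y^{ij}\leq Y^{i1}\leq R^i$. Over one block this is \eqref{eq:maxplus}.

Splitting a partition at the block boundaries gives $\Pi_m=Y(-mH,0)$ and
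$W_0^i=\sup_{t\geq0}Y^{i1}(-t,0)$. Let $\bar a$ and $\bar r_l>\bar a$ be the
mean input and service rates. The ergodic theorem and monotonicity of the
cumulative processes give
\[
 X_l(u,v)=(\bar a-\bar r_l)(v-u)+o(t)
\]
a.s., uniformly over $-t\leq u\leq v\leq0$. Hence
$Y^{ij}(-t,0)\leq(\bar a-\min_l\bar r_l)t+o(t)$. Together with local
boundedness, this proves the first two parts of \eqref{eq:A}. The third
follows from $Y_0^{jj}=X_j(0,H)$.

\section{Critical-Path Bound for the Store-and-Forward Tandem}
\label{app:path}

Fix $\varepsilon>0$ with $\lambda\bar L<r_*-d\varepsilon$. Under $\PP_q$, put
$y=\ux$ and
\begin{gather*}
 \Delta_j=\sup_{0\leq u\leq v}
 \{\bar r_j(v-u)-S_j(y-v,y-u)-\varepsilon v\},\\
 \Lambda_m=\sum_{l=1}^mL_{1-l},\qquad
 L_m^*=\max_{1\leq l\leq m}L_{1-l},\qquad
 \Sigma_m=\frac{\Lambda_m+(d-1)L_m^*+\sum_j\Delta_j}{r_*-d\varepsilon}.
\end{gather*}
Each $\Delta_j$ is a.s.\ finite, because $S_j(y-v,y)-\bar r_jv$ is continuous
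and $o(v)$. We claim that
\begin{equation}
 t_m^j\geq y-\Sigma_m\qquad\text{for all }m\geq1\text{ and }1\leq j\leq d.
 \label{eq:path}
\end{equation}

Since $\beta_j$ is nondecreasing in time, it suffices to treat the deadlines
started from $y\one$ on the same channel paths. Among these, $t_m^1$ is the
smallest at step $m$. Trace \eqref{eq:backB} back from the node $(m,1)$,
moving from $(l,j)$ to whichever of $(l-1,j)$ and $(l,j+1)$ attains the
minimum. For $l=1$ and $j<d$ the latter does, because $t_1^{j+1}<y$. The path
thus reaches $(1,d)$, whose predecessor time is $y$. It has $m+d-1$ nodes and
visits every packet index.

The path splits $[t_m^1,y]$ into $d$ consecutive intervals, one per hop. The
service of these hops on their intervals totals the sum of the packet lengths
at the nodes, which is at most $\Lambda_m+(d-1)L_m^*$. Applying the definition
of $\Delta_j$ to each interval and summing gives
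\[
 r_*(y-t_m^1)\leq\Lambda_m+(d-1)L_m^*+d\varepsilon(y-t_m^1)+\sum_j\Delta_j.
\]
This proves \eqref{eq:path}.

It follows that
\begin{equation}
 \ux-\Sigma_m-T_{-m}\leq x_m^j\leq x^j-T_{-m},\qquad
 \{\tau=m\}\subseteq\{\ux<\Sigma_m+T_{1-m}\}.
 \label{eq:sandwich}
\end{equation}
The ergodic theorem gives $-T_{-m}/m\to1/\lambda$ and $\Lambda_m/m\to\bar L$,
and therefore $L_m^*=o(m)$. Thus
$\Sigma_m/m\to\bar L/(r_*-d\varepsilon)<1/\lambda$, which proves
\eqref{eq:escape}. Also $\sup_m(\Sigma_m+T_{1-m})$ is a.s.\ finite, and its
law under $\PP_{(t\one,z,c)}$ does not depend on $t$. Hence
$Q(t\one,z,c)\to0$. This completes the proof of Lemma~\ref{lem:escape}.

\section{Proof of the Uniform Drift Estimate}
\label{app:drift}

Discard states of zero mass. Then $\PP_z\leq\PP/\min_{z'}\pi(z')$ on events of
the backward source. Tail estimates and $L^1$ limits therefore pass to every
$\PP_z$.

\subsection{Max-plus networks}

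Put $\Theta_l=\max_iR_{-l}^i$. Then $\Gamma_m\leq\sum_{l=1}^m\Theta_l$, and
the averages of the $\Theta_l$ converge a.s.\ and in $L^1$. Fatou's lemma,
applied to the nonnegative difference divided by $m$, gives
\[
 \limsup_m\EE_z\Gamma_m/m\leq\EE_z\limsup_m\Gamma_m/m<0.
\]
Choose $N$ with $\max_z\EE_z\Gamma_N<0$. By monotone convergence, there is
$M>0$ such that $\xi=\Gamma_N\vee(-M)$ has negative mean under each $\PP_z$.
Set $\xi^*=M+\sum_{l=1}^N\Theta_l$.

The threshold inequalities follow from $\ux_k\geq\ux-\Gamma_k$. A violation at
step $k\leq N$ forces $\Theta_k>\ux_{k-1}\geq\ux-\sum_{l<k}\Theta_l$, so
$\xi^*>\ux$. A union bound gives the tail estimate.

\subsection{Store-and-forward tandems}

We first show that $\Delta_j$ has an exponential tail, uniformly in $q$. Drop
the index $j$. By \eqref{eq:uniform}, choose $h$ such that
\[
 \zeta=\sup_c\PP_c\big(\check S(h)<(\bar r-\varepsilon/4)h\big)
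 \quad\text{satisfies}\quad
 (1-\zeta)(\bar r-\varepsilon/4)>\bar r-\varepsilon/2.
\]
Comparing derivatives at zero gives $\vartheta>0$ with
\[
 \sup_c\EE_ce^{-\vartheta\check S(h)}
 \leq\zeta+(1-\zeta)e^{-\vartheta(\bar r-\varepsilon/4)h}
 \leq e^{-\vartheta(\bar r-\varepsilon/2)h}.
\]
For integers $0\leq i\leq k$, let
\[
 \Delta_{ik}=\bar r(k-i)h-S(y-kh,y-ih)-\varepsilon kh.
\]
The Markov property at deterministic times gives
$\EE_qe^{\vartheta\Delta_{ik}}\leq e^{-\vartheta\varepsilon kh/2}$. Rounding
an interval inward to the grid shows that
$\Delta\leq2\bar rh+\sup_{i\leq k}\Delta_{ik}$. Hence
\[
 \PP_q(\Delta>2\bar rh+t)\leq
 e^{-\vartheta t}\sum_{k\geq0}(k+1)e^{-\vartheta\varepsilon kh/2}.
\]

The ratios $\Lambda_m/m$ and $-T_{-m}/m$ converge in $L^1$, and
$L_m^*/m\leq\Lambda_m/m$ tends to zero in $L^1$. Thus
$\EE_q(\Sigma_m+T_{-m})/m$ tends to a negative constant, uniformly in $q$.
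Choose $N$, and then $M$, such that
\[
 \xi=\Sigma_N-\min\{-T_{-N},M\}
\]
has $\sup_q\EE_q\xi<0$. Set $\xi^*=\Sigma_N+M$. The pathwise claims follow
from \eqref{eq:sandwich}, since $\Sigma_k\leq\Sigma_N$ and
$T_{-k}\leq T_{1-k}\leq0$ for $1\leq k\leq N$. A union bound over the $N$
packet lengths and the $d$ variables $\Delta_j$ gives the tail estimate. This
proves Lemma~\ref{lem:drift}.

\end{document}
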